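# Range Restricted Constraints on Simple Conceptual Graphs: the Cost of Irredundancy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the models of Baget and Mugnier, a positive constraint is evaluated on the *irredundant form* (the core) of a simple conceptual graph. They left open the resulting complexity for *range restricted* constraints, whose obligation has no generic node. We prove that consistency and deduction are $\Theta_2^P$-complete for these constraints, and also for disconnected constraints. We then fix the support and a finite set of range restricted constraints. Unless FPT = W[1], consistency is polynomial exactly when certain *critical pieces* have bounded treewidth. Finally, we show that if P ≠ NP, this classification can neither be turned into a P/NP-complete dichotomy nor be made effective. Over a support with unary and binary relations and no individual markers, a single range restricted constraint then has an NP-intermediate consistency problem. Another such constraint can be checked in time $n^{O(\log n)}$ but, under the Exponential Time Hypothesis, not in time $n^{o(\log n)}$.

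## 1. Introduction

Simple conceptual graphs (SGs) represent positive, conjunctive, existential knowledge, and are compared by a homomorphism called projection. Baget and Mugnier (2002) extended them with rules and constraints. So that equivalent graphs satisfy the same constraints, they test a positive constraint on the irredundant form of a graph. They proved that this test is $\Pi_2^P$-complete, and looked for classes of constraints that make it easier.

Their main candidate was the class of *range restricted* constraints, which have the form of Datalog rules. They observed that deduction under these constraints is DP-hard, announced that it is in $\Delta_2^P$, and named irredundancy as the obstacle to an exact result. They also left open two deduction problems for *disconnected* constraints. To our knowledge, none of the three has since been settled.

We determine how much is gained by range restriction.

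1. When the constraints are part of the input, the three open problems are complete for $\Theta_2^P$, the class of problems solvable in polynomial time with $O(\log n)$ calls to an NP oracle. As in the original paper, arity is bounded when rules are present.

2. When the support and the constraints are fixed, consistency is in NP. Assuming FPT ≠ W[1], we characterize the finite sets of range restricted constraints for which it is polynomial.

3. If P ≠ NP, the intractable cases are not all NP-complete. Single constraints, over supports without individual markers, already yield infinitely many polynomial-time degrees, and their tractability is undecidable.

The difficulty in the last two results is due entirely to irredundancy, since a fixed constraint is checked in polynomial time on a graph that is already irredundant. The third result rests on our main construction. A range restricted constraint cannot require a new generic node to exist, so it cannot forbid holes in a grid that encodes a computation. We show that it can make every incomplete grid *redundant*, which has the same effect.

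Section 2 fixes definitions and reduces consistency to a projection problem. Sections 3, 4 and 5 prove the three results in turn. Section 6 discusses earlier work and the origin of the techniques.

## 2. Basic Notions: Constraints and Irredundancy

### 2.1 Definitions and Notations

We use the definitions of Baget and Mugnier (2002). A *support* provides finite ordered sets of concept types and relation types, and a set of individual markers. We assume that labels can be recognized and compared in polynomial time. A SG has typed concept nodes, each *generic* or *individual*, and typed relation nodes, each with an ordered list of concept neighbors. A SG is *normal* if no individual marker occurs twice. Graphs representing facts are always normal.

The *atoms* of a SG are:

- $t(c)$, for a concept node $c$ whose type is at most $t$;
- $m(c)$, for a concept node $c$ with individual marker $m$;
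- $r(c_1,\dots,c_k)$, for a relation node with neighbors $c_1,\dots,c_k$ whose type is at most $r$.

We identify a *projection* with its action on concept nodes, so a projection is a map that preserves atoms. We write $G\to H$ if $G$ projects into $H$. Two graphs are *equivalent* if each projects into the other. A graph is *irredundant* if it is equivalent to none of its strict subgraphs, and $irr(G)$ denotes an irredundant subgraph of $G$ equivalent to $G$.

We use three standard facts (Chein & Mugnier, 1992; Hell & Nešetřil, 1992). Equivalent graphs have isomorphic irredundant forms. A projection of an irredundant graph into itself is a bijection whose inverse is a projection. Finally, there is a *folding* of $G$, that is, a projection into $irr(G)$ that is the identity on $irr(G)$.

**Definition 1 (Constraints)** *A positive constraint is a SG with a distinguished sub-SG, its* trigger. *The remaining nodes form its* obligation. *It is* range restricted *if its obligation has no generic concept node, and* disconnected *if no edge joins its two parts. A negative constraint is a SG.*

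*A normal SG $M$ is a* model *of a set $\mathcal C$ of constraints if every projection of the trigger of a positive constraint into $M$ extends to that constraint, and no negative constraint projects into $M$. A normal SG $G$ is* consistent *if $irr(G)$ is a model.*

We allow negative constraints in a set of range restricted constraints, although our constructions do not use them.

$\mathcal{SGC}$-CONSISTENCY asks whether $G$ is consistent, given the support, $G$ and $\mathcal C$. $\mathcal{SGC}$-DEDUCTION asks whether, in addition, a given SG $Q$ projects into $G$.

The $\mathcal{SRC}$ versions also have a set $\mathcal R$ of rules. A rule has the same form as a positive constraint. Applying it along a projection of its trigger adds its obligation, and the result is normalized. For range restricted rules, only finitely many atoms can be added, and the $\mathcal{SRC}$ problems amount to the $\mathcal{SGC}$ problems for the closure of $G$ under $\mathcal R$. If arity is bounded, this closure is reached by polynomially many applications (Baget & Mugnier, 2002, Properties 8, 11 and 12).

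### 2.2 Consistency as a Projection Problem

Let $\mathcal C$ be a finite set of range restricted constraints. We denote by $G^*$ the closure of $G$ under the positive constraints of $\mathcal C$, read as rules. It is a model unless a negative constraint projects into it. By induction on rule applications, every projection of $G$ into a model extends to $G^*$.

The next property is a variant of Property 5 of Baget and Mugnier.

**Property 1** *The following are equivalent: (a) $G$ is consistent; (b) $G$ is equivalent to a model; (c) $G^*$ is a model and $G^*\to G$.*

*Proof:* Assume (a). The folding of $G$ extends to a projection of $G^*$ into the model $irr(G)$. So $G^*\to G$ and no negative constraint projects into $G^*$, which gives (c). Clearly (c) implies (b).

Assume that $G$ is equivalent to a model $M$. A projection of a trigger into $irr(M)$ extends to a projection of the constraint into $M$. Composing with the folding of $M$ gives an extension within $irr(M)$. No negative constraint projects into $irr(M)$. Thus $irr(M)$ is a model, and so is the isomorphic graph $irr(G)$. □

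For a fixed support and a fixed $\mathcal C$, we write CONS($\mathcal C$) for the consistency problem with input $G$. The closure is then computable in polynomial time, so CONS($\mathcal C$) is in NP.

## 3. Constraints in the Input: the Open Cases

**Theorem 1 (Combined complexity)** *Suppose that each constraint is range restricted, disconnected or negative. Then consistency and deduction are $\Theta_2^P$-complete in $\mathcal{SGC}$, and in $\mathcal{SRC}$ with range restricted rules and bounded arity. Hardness holds without rules and with arity at most two, in each of the following cases:*

- *there is one constraint, which is range restricted and whose obligation is one unary relation node;*
- *all constraints are disconnected and the fact graph is fixed.*

*Proof:*

*Membership.* Let $H$ be the closure of $G$ under $\mathcal R$, with $H=G$ if there are no rules. We make three binary searches over polynomial ranges, and two further oracle calls.

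First, compute the largest number $N$ of atoms of a graph derivable from $G$. A derivable graph with $N$ atoms has exactly the atoms of $H$. An NP machine that is given $N$ can therefore construct $H$ by guessing a derivation, and all later queries begin in this way.

Second, compute the least number $s$ of concept nodes in the image of a projection $\pi:H\to H$. If $f$ is the folding of $H$, then $f\circ\pi$ restricts to an automorphism of $irr(H)$. Hence $s$ is the number of concept nodes of $irr(H)$. Moreover, if $\pi$ attains $s$, the subgraph $H_\pi$ induced by its image has the same atoms as $irr(H)$, up to renaming.

One query now asks whether there are such a $\pi$, a positive range restricted constraint, and a projection of its trigger into $H_\pi$ that does not extend. This is an NP query, because the only possible extension sends each individual node of the obligation to the node with the same marker.

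The remaining conditions depend only on which members of a list project into $H$. The list consists of $Q$, the negative constraints, and the triggers and obligations of the disconnected constraints. Compute the number $\ell$ of members that project. A last query guesses $\ell$ members with their projections, and evaluates these conditions.

*Hardness.* Consider the following problem. Given nonempty undirected graphs $A_1,B_1,\dots,A_k,B_k$, is $B_i$ 3-colorable whenever $A_i$ is? If the 3-colorable graphs form a prefix of this list, the answer is negative exactly when their number is odd. Deciding this parity on such lists is $\Theta_2^P$-hard (Wagner, 1987, Theorem 5.2). Since $\Theta_2^P$ is closed under complement, our problem is $\Theta_2^P$-hard.

We use one concept type, incomparable relation types, and generic nodes only. Undirected graphs are encoded by a symmetric relation $e$, and $K$ is a triangle.

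For disconnected constraints, take the fact graph $K$ and, for each $i$, the constraint with trigger $A_i$ and obligation $B_i$. Then $K$ is consistent exactly when all the implications hold.

For a range restricted constraint, let $G$ contain $K$, a node $o$ with $e(o,o)$, and, for each $i$, a copy of $B_i$ and two nodes $x_i,y_i$. Add the following atoms:

- $p_i(x_i,v)$ and $p_i(y_i,v)$ for $v\in K$;
- $p_j(x_i,o)$ and $p_j(y_i,o)$ for $j\ne i$;
- $q(x_i,v)$ for $v\in B_i$, and $q(y_i,v)$ for $v\in K$;
- $\mathit{mark}(y_i)$.

The trigger consists of a node $z$, disjoint copies of all the $A_j$, and the atoms $p_j(z,v)$ for $v\in A_j$. The obligation is $\mathit{mark}(z)$.

A projection of the trigger must send $z$ to some $x_i$ or $y_i$, and can do so exactly when $A_i$ is 3-colorable. Thus $G^*$ adds to $G$ the atoms $\mathit{mark}(x_i)$ for these $i$. If the corresponding $B_i$ are all 3-colorable, we obtain $G^*\to G$ by sending each such $x_i$ to $y_i$, sending its $B_i$ into $K$, and fixing all other nodes.

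Conversely, a projection $G^*\to G$ sends each marked $x_i$ to some $y_j$. If $j\ne i$, the atom $p_j(x_i,o)$ forces $o$ into $K$, which has no loop. So $j=i$, and the $q$-atoms force $B_i$ into $K$. Property 1 concludes.

For deduction, take as $Q$ a single generic concept node. □

Theorem 15 of Baget and Mugnier states that consistency with disconnected constraints is co-DP-complete. Its membership argument is valid for one constraint. For an unbounded number of constraints, Theorem 1 shows that the statement would imply DP = co-DP, and hence a collapse of the polynomial hierarchy (Kadin, 1988).

## 4. Fixed Constraints: the Tractable Cases

We now fix a support and a finite set $\mathcal C$ of range restricted constraints.

### 4.1 Critical Pieces

For a normal SG $M$, let $\Gamma(M)$ be the undirected graph on its generic nodes in which two distinct nodes are adjacent if they share a relation node. A *piece* of $M$ consists of a connected component of $\Gamma(M)$, the relation nodes adjacent to it, and their individual neighbors. The *ground part* of $M$ consists of its individual nodes and the relation nodes with no generic neighbor. The graph $M$ projects into a normal SG exactly when its ground part and all its pieces do.

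**Definition 2 (Critical width)** *A SG $P$ is a* critical piece*, with* witness *$G$, if $G^*$ is a model, $P$ is a piece of $irr(G^*)$, and $P\not\to G$. The* critical width *of $\mathcal C$ is the supremum of the treewidths of the graphs $\Gamma(P)$ over all critical pieces $P$, or $0$ if there are none.*

For instance, the constraint "*near* is symmetric" has infinite critical width. The closure of a tournament on at least two nodes is a clique, which is irredundant and does not project into the tournament.

For a finite example, take a support with one concept type, no individual markers, and two binary types *next* and *eq*. Require *eq* to be a congruence, and *next* to be a partial injection modulo *eq*. An irredundant model has no two distinct congruent nodes, so its pieces are paths or cycles and the critical width is at most two.

A *CSP on* an undirected graph gives each vertex $v$ a finite domain $D_v$ and each edge a set of allowed pairs of values, all listed explicitly. A *solution* assigns values to the vertices so that every edge receives an allowed pair.

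**Property 2 (Encoding a CSP)** *Given a critical piece $P$, its witness $G$, the graph $M=irr(G^*)$, and a CSP $I$ on $\Gamma(P)$, one can build in polynomial time a SG $G_I$ that is consistent if and only if $I$ has a solution.*

*Proof:* Let $V$ be the set of generic nodes of $P$. We build a SG $B$ whose concept nodes are the individual nodes of $P$ and the pairs $(v,d)$ with $v\in V$ and $d\in D_v$, labelled like $v$. Take each relation node of $P$ and each assignment $\alpha$ to its generic neighbors whose pairs of values are all allowed by $I$. Put into $B$ a copy of this relation node, with each generic neighbor $v$ replaced by $(v,\alpha(v))$. Since the support is fixed, $B$ has polynomial size.

Let $M'$ be $M$ without $V$ and the relation nodes adjacent to $V$. Let $G_I$ be the normalized disjoint union of $G$, $M'$ and $B$. There is a projection $g:G_I\to M$ that is the inclusion on $M'$ and sends $(v,d)$ to $v$.

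By Property 1, $M$ is a model. Hence $G_I^*\to M$, and $G_I^*$ is a model. Also $M\to G^*\to G_I^*$. Therefore $G_I$ is consistent exactly when $M\to G_I$. As $G_I$ contains $M'$, this holds exactly when $P\to G_I$.

A solution $\alpha$ gives the projection $v\mapsto(v,\alpha(v))$ of $P$ into $B$.

Conversely, let $\pi:P\to G_I$. The map $\sigma$ that equals $g\circ\pi$ on $P$ and the identity on $M'$ is a projection of $M$ into itself, hence an automorphism. It fixes all concept nodes outside $V$, so it permutes $V$. Consequently $\pi$ sends every node of $V$ to a generic node of $G$ or of $B$. Since $\Gamma(P)$ is connected, $\pi$ maps $P$ entirely into $G$ or entirely into $B$. The first case is excluded because $P$ is critical.

Thus $\pi\circ\sigma^{-1}$ projects $P$ into $B$, and it sends each $v\in V$ to a node of the form $(v,\alpha(v))$. For each edge $uv$ of $\Gamma(P)$, the nodes $(u,\alpha(u))$ and $(v,\alpha(v))$ share a relation node of $B$. So $\alpha$ is a solution. □

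We also need the usual way of laying out a CSP on a grid.

**Property 3** *Let $h,w\ge k$. A CSP with $k$ variables and domains of size at most $d$ can be transformed, in time polynomial in its size, $h$ and $w$, into an equisolvable CSP on the $h\times w$ grid with domains of size at most $d^2$.*

*Proof:* For $i,j\le k$, the domain of cell $(i,j)$ consists of the compatible pairs of values of variables $i$ and $j$. If $i=j$, the two values must be equal. Among these cells, neighbors in a row must agree on the first value, and neighbors in a column on the second. Every other cell has a single dummy value, compatible with everything. □

### 4.2 Computational Complexity

**Theorem 2 (Classification)** *If $\mathcal C$ has finite critical width, then CONS($\mathcal C$) is in P. Otherwise, there is a computable $f$ such that $k$-CLIQUE on graphs of size $n$ reduces to CONS($\mathcal C$) in time $f(k)\,n^{O(1)}$. Hence, unless FPT = W[1], CONS($\mathcal C$) is in P if and only if the critical width is finite.*

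*Proof:* Suppose that the critical width is less than $k$. Given $G$, compute $G^*$. Reject if $G^*$ is not a model or if its ground part does not project into $G$.

Call *partial projection* a map from at most $k$ generic nodes of $G^*$ to concept nodes of $G$ that, extended by the identity on individual nodes, preserves all atoms on its domain. Compute the largest family $\mathcal F$ of partial projections such that:

- $\mathcal F$ is closed under restriction;
- each member defined on fewer than $k$ nodes extends within $\mathcal F$ to any further generic node.

This takes polynomial time, by successive deletions. Accept if $\mathcal F$ is nonempty.

If $G$ is consistent, the restrictions of a projection $G^*\to G$ form such a family, so we accept. Suppose that we accept an inconsistent $G$. By Property 1, some piece $P$ of $irr(G^*)$ does not project into $G$. It is critical, so $\Gamma(P)$ has a tree decomposition with bags of size at most $k$. Going down from the root, by restriction and extension, choose a member of $\mathcal F$ on each bag that agrees with the choice on its parent. The generic neighbors of any relation node form a clique, and so lie in a common bag. The chosen maps therefore combine into a projection $P\to G$, a contradiction.

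Suppose now that the critical width is infinite. By the excluded grid theorem (Robertson & Seymour, 1986), every class of unbounded treewidth contains a graph with a $k\times k$ grid minor. By enumerating witnesses, we find a critical piece $P$ together with such a minor of $\Gamma(P)$, in time depending only on $k$.

Express $k$-CLIQUE as a CSP with $k$ variables, and move it to the grid by Property 3. To move it to $\Gamma(P)$, give each vertex of a branch set the domain of its cell. Require equality along edges inside a branch set, and copy the allowed pairs onto the edges between branch sets of adjacent cells. Other vertices receive a dummy value, and other edges allow all pairs. Property 2 completes the reduction. □

## 5. Fixed Constraints: Intermediate Problems

Theorem 2 gives no bound on the size of a critical piece in terms of its treewidth, and so does not yield NP-hardness. We now show that it cannot be strengthened in this way, by prescribing the critical pieces.

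### 5.1 Definitions and Notations

A *tile* has a color on each of its west, east, south and north sides. One color, $\#$, is reserved for borders. A *picture* over a finite tile set $\mathcal T$ is a nonempty rectangular array of tiles in which touching sides have the same color, and a side has color $\#$ exactly when it lies on the boundary.

The problem GRID($\mathcal T$) takes a picture over $\mathcal T$ and a CSP on the grid of its cells, and asks whether this CSP has a solution. We will simulate it by a single constraint.

A *label* is a tile together with a direction, east or west. A label is:

- a *turn* if its side in its own direction is $\#$;
- *initial* if its direction is east and its west and south sides are $\#$;
- *final* if it is a turn and its north side is $\#$.

A pair of labels $(a,b)$ is a *move* if their directions are opposite when $a$ is a turn, and equal otherwise.

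Label $b$ *fits to the right of* $a$ if the east side of $a$ and the west side of $b$ have the same color, different from $\#$, and the two labels agree on which of their north and south sides are $\#$. Likewise, $b$ *fits above* $a$ if the north side of $a$ and the south side of $b$ have the same color, different from $\#$, and they agree on which of their west and east sides are $\#$.

The support has one concept type, no individual markers, and the following pairwise incomparable relation types:

- unary: each label $a$, a type $\mathit{start}_a$ for each initial $a$, $\mathit{end}$ and $\mathit{bad}$;
- binary: a type $\mathit{step}_{ab}$ for each move $(a,b)$, $\mathit{right}$, $\mathit{up}$ and $\mathit{eq}$.

We write $\mathit{go}_a(x,y)$ for $\mathit{up}(x,y)$ if $a$ is a turn. Otherwise it stands for $\mathit{right}(x,y)$ if $a$ points east, and for $\mathit{right}(y,x)$ if $a$ points west.

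Let $\Sigma$ be the following set of range restricted constraints, written as implications. Indices range over all values for which the types exist.

1. $\mathit{start}_a(x)\Rightarrow a(x)$, and $\mathit{step}_{ab}(x,y)\Rightarrow a(x)\wedge b(y)\wedge \mathit{go}_a(x,y)$.

2. The relation $\mathit{eq}$ is reflexive, symmetric and transitive. In a label, $\mathit{right}$ or $\mathit{up}$ atom, any argument may be replaced by an $\mathit{eq}$-related node.

3. For $r\in\{\mathit{right},\mathit{up}\}$: $r(x,y)\wedge r(x,z)\Rightarrow \mathit{eq}(y,z)$, and $r(y,x)\wedge r(z,x)\Rightarrow \mathit{eq}(y,z)$.

4. If $\mathit{right}(x,x')\wedge \mathit{right}(y,y')$, then each of $\mathit{up}(x,y)$ and $\mathit{up}(x',y')$ implies the other.

5. Each of the following implies $\mathit{bad}(x)$:
   - (a) $a(x)\wedge b(x)$, for distinct labels $a,b$;
   - (b) $a(x)\wedge \mathit{end}(x)$, for $a$ not final;
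   - (c) $a(x)$ together with $\mathit{right}(x,y)$, $\mathit{right}(y,x)$, $\mathit{up}(x,y)$ or $\mathit{up}(y,x)$, when respectively the east, west, north or south side of $a$ is $\#$;
   - (d) $a(x)\wedge b(y)\wedge \mathit{right}(x,y)$ when $b$ does not fit to the right of $a$, and $a(x)\wedge b(y)\wedge \mathit{up}(x,y)$ when $b$ does not fit above $a$.

6. For every binary type $r$ and every label $a$: $\mathit{bad}(x)\wedge r(x,y)\Rightarrow \mathit{bad}(y)$, $\mathit{bad}(x)\wedge r(y,x)\Rightarrow \mathit{bad}(y)$, and $\mathit{bad}(x)\Rightarrow r(x,x)\wedge a(x)$.

7. $\mathit{bad}(x)\wedge \mathit{start}_a(x)\wedge \mathit{step}_{bc}(x,y)\Rightarrow \mathit{start}_{a'}(y)$.

All triggers are connected, so a disjoint union of models of $\Sigma$ is a model.

**Definition 3 (Thread)** *A* thread *is a sequence of concept nodes $c_1,\dots,c_n$, $n\ge1$, with a start atom on $c_1$, a step atom on each pair $(c_i,c_{i+1})$, and the atom $\mathit{end}(c_n)$.*

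### 5.2 The Three Kinds of Components

Let $Z$ have two concept nodes, $0$ and $1$, and all possible atoms except $\mathit{end}(1)$, the atoms $\mathit{start}_a(0)$, and the atoms $\mathit{step}_{ab}(1,0)$.

A graph projects into $Z$ if and only if it has no thread. Indeed, $Z$ has no thread, and projections preserve threads. Conversely, in a graph without a thread, send to $1$ the nodes reachable by zero or more steps from a node with a start atom, and send all others to $0$.

In particular, every trigger of $\Sigma$ projects into $Z$. Moreover, $Z$ is a model of $\Sigma$. No end atom is ever required, the only step atoms required are loops, and a projection of a trigger of (7) must send both $x$ and $y$ to $1$.

Let $\Omega$ have one concept node and all possible atoms. Every graph projects into $\Omega$.

Finally, let $p$ be a picture, with rows numbered from the south and columns from the west. Give each cell the direction east in odd rows and west in even rows. The *snake* runs through the rows in order, each in its own direction. The graph $W(p)$ has the cells as concept nodes, and the following atoms:

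- the label of each cell, and an $\mathit{eq}$ loop on each cell;
- $\mathit{right}$ and $\mathit{up}$ atoms from each cell to its east and north neighbors;
- $\mathit{step}_{ab}(u,v)$ when $v$ follows $u$ on the snake and their labels are $a$ and $b$;
- $\mathit{start}_a$ on the first cell of the snake, where $a$ is its label, and $\mathit{end}$ on the last.

Only the first cell has an initial label, and only the last has a final label. The graph $W(p)$ is a model of $\Sigma$: it satisfies (1)–(4), and no trigger of (5)–(7) projects into it.

**Property 4 (Components)** *Let $D$ be a connected component of a model of $\Sigma$.*

- *(i) If $D$ has no thread, then $D\to Z$.*
- *(ii) If $D$ has a thread and a bad atom, then $D$ is equivalent to $\Omega$.*
- *(iii) If $D$ has a thread and no bad atom, then $D$ is equivalent to $W(p)$ for a picture $p$. This picture is computable in polynomial time, and has no more cells than $D$ has concept nodes.*

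*Proof:* Case (i) was shown above. In case (ii), by (6), every node is bad and carries all labels and all binary loops. By (7), every node of the thread carries all start atoms; for the first node, use a step loop. The last node of the thread thus carries all possible atoms, so $\Omega\to D$.

In case (iii), no pattern of (5) occurs in $D$. We read a picture along a thread, and then project all of $D$ onto it.

*Reading the picture.* Find a shortest thread $c_1,\dots,c_n$. By (1) and (5a), each $c_i$ has exactly one label. The first label is initial, consecutive labels form moves, and the last label is final by (5b).

Cut the thread after each turn. This gives blocks $1,\dots,h$, whose labels point east in odd blocks and west in even blocks. List block $j$ as $d_{j,1},\dots,d_{j,w_j}$, reversing its order if $j$ is even. By (1), we have $\mathit{right}(d_{j,i},d_{j,i+1})$. By (5c), a west side $\#$ can occur only at index $1$, and an east side $\#$ only at index $w_j$.

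We show by induction on $j$ that both of these sides are $\#$, that all blocks have the same length, and that $\mathit{up}(d_{j,i},d_{j+1,i})$ holds for all $i$. In block $1$ both sides are $\#$, because the block begins with an initial label and ends with a turn.

Suppose that both sides are $\#$ in block $j<h$, and that $j$ is odd; the even case is the mirror image. The turn gives $\mathit{up}(d_{j,w_j},d_{j+1,w_{j+1}})$. By (4),
$$\mathit{up}(d_{j,w_j-t},\,d_{j+1,w_{j+1}-t})\qquad\text{for }0\le t<\min(w_j,w_{j+1}).$$
By (5d) at $t=0$, the east side of $d_{j+1,w_{j+1}}$ is $\#$. The west side of $d_{j+1,1}$ is $\#$ because its label is a turn. For the largest $t$, one of the two nodes has index $1$, and hence west side $\#$. By (5d) so does the other, which therefore also has index $1$. Thus $w_{j+1}=w_j$, and the induction is complete.

The south side of $c_1$ and the north side of $c_n$ are $\#$. By (5d), the same holds throughout blocks $1$ and $h$ respectively, and all inner sides match and differ from $\#$. The tiles therefore form a picture $p$. The map sending a cell $u=(j,i)$ to $d_u$ is a projection $W(p)\to D$.

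*Projecting onto the picture.* Write $x\approx y$ for $\mathit{eq}(x,y)$. We claim:

> $(*)$ If $x\approx d_u$ and $\mathit{right}(x,y)$, then $u$ has an east neighbor $v$, and $y\approx d_v$. The same holds in the other three directions.

Indeed, (2) gives $\mathit{right}(d_u,y)$. By (5c) the east side of $u$ is not $\#$, so $v$ exists. Then (3) gives $y\approx d_v$. The other directions are treated in the same way.

Every step atom is accompanied by a $\mathit{right}$ or $\mathit{up}$ atom on the same two nodes. Since $D$ is connected, $(*)$ shows that each of its nodes is $\approx$-related to some $d_u$.

This cell $u$ is unique. Suppose that $d_u\approx d_v$, with $u$ in a column east of that of $v$. By $(*)$, $v$ has a west neighbor, and the nodes at the west neighbors of $u$ and $v$ are again related. Repeating this, we reach a contradiction at column $1$. The same argument applies to rows.

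We can thus define $f(x)=u$ when $x\approx d_u$. The map $f$ is onto the cells, which gives the bound on their number. It preserves $\mathit{eq}$ by definition, $\mathit{right}$ and $\mathit{up}$ by $(*)$, and labels by (2) and (5a). Three kinds of atoms remain.

- If $\mathit{start}_a(x)$, then $f(x)$ has the initial label $a$, so it is the first cell.
- If $\mathit{end}(x)$, then $x$ carries the label of $f(x)$ by (2). This label is final by (5b), so $f(x)$ is the last cell.
- If $\mathit{step}_{ab}(x,y)$, then by (1) the cells $f(x)$ and $f(y)$ have labels $a$ and $b$ and satisfy $\mathit{go}_a$. So $f(y)$ follows $f(x)$ on the snake.

Hence $f$ is a projection $D\to W(p)$. □

### 5.3 Simulation by a Single Constraint

**Theorem 3 (Simulation)** *From any finite tile set $\mathcal T$ one can compute a single positive range restricted constraint $C_{\mathcal T}$, over a support with arity at most two and no individual markers, such that CONS($C_{\mathcal T}$) and GRID($\mathcal T$) are polynomial-time Turing equivalent. The reduction from GRID($\mathcal T$) is many-one.*

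*Proof:* Let $C_{\mathcal T}$ be the disjoint union of all constraints of $\Sigma$, with a disjoint copy of $Z$ added to its trigger.

If $Z\not\to G$, then $G$ is consistent. If $Z\to G$, then every trigger of $\Sigma$ projects into $G$. Any application of a member of $\Sigma$ can then be completed to an application of $C_{\mathcal T}$, so $G^*$ is the closure of $G$ under $\Sigma$.

*From consistency to grids.* Test whether $Z\to G$. If so, compute $G^*$. By Property 1, we must decide whether each component $D$ of $G^*$ projects into $G$, and we use Property 4. In case (i), it does. In case (ii), we test whether $\Omega\to G$, in polynomial time.

In case (iii), we must test whether $W(p)\to G$. Every atom of $W(p)$ concerns one cell or two adjacent cells. This test is therefore a CSP on the grid of $p$, with concept nodes of $G$ as values.

*From grids to consistency.* Given a picture $p$, let $M$ be the disjoint union of $Z$ and $W(p)$. Let $G$ be $M$ without the $\mathit{eq}$ loops of $W(p)$. Since $M$ is a model and (2) restores these loops, $G^*=M$.

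Consider a projection of $M$ into itself. It maps $Z$ into $Z$ because of the bad atoms, and fixes $0$ and $1$ because of the end and start atoms. It maps the connected graph $W(p)$ into itself, since $W(p)\not\to Z$. It then fixes the first cell and, following the steps, every cell. So $M$ is irredundant.

Furthermore $W(p)\not\to G$, since one component of $G$ has no thread and the other has no $\mathit{eq}$ atom. Thus $W(p)$ is a critical piece with witness $G$. The graph $\Gamma(W(p))$ is the grid of $p$, and Property 2 gives the reduction. □

### 5.4 Consequences

We choose tile sets by the classical encoding of computations (see van Emde Boas, 1997). A *bounded machine* is a deterministic one-tape Turing machine that, for each $w\ge2$, starts in state $q_0$ at the left end of $\vdash 1^{w-2}\dashv$ and never leaves these $w$ cells. It accepts by halting in state $q_f$, which has no transitions.

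**Property 5** *From a bounded machine one can compute a tile set that has a picture of width $w$ and height $h$ exactly when $w,h\ge2$ and the machine accepts on $w$ cells within $h-2$ steps. This picture is computable in time polynomial in $w$ and $h$.*

*Proof:* We write tiles as (west, east, south, north), with a neutral color $\circ$, tape symbols $\alpha,\beta$ and states $q,q'$. The bottom tiles are
$$(\#,\circ,\#,(q_0,\vdash)),\qquad(\circ,\circ,\#,1),\qquad(\circ,\#,\#,\dashv).$$
The other tiles are the following, together with their variants in which one $\circ$ is replaced by $\#$:

- $(\circ,\circ,\gamma,\gamma)$ and $(\circ,\circ,\gamma,\#)$, for $\gamma$ of the form $\alpha$ or $(q_f,\alpha)$;
- $(\circ,\overrightarrow{q'},(q,\alpha),\beta)$ or $(\overleftarrow{q'},\circ,(q,\alpha),\beta)$, for a transition from $(q,\alpha)$ to $(q',\beta)$ moving right or left respectively;
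- $(\overrightarrow{q},\circ,\alpha,(q,\alpha))$ and $(\circ,\overleftarrow{q},\alpha,(q,\alpha))$.

The north sides of the bottom row spell the initial configuration. Each inner row performs exactly one step, or copies an accepting configuration. A top row can be placed exactly on an accepting configuration. □

We begin with an explicit example. The Exponential Time Hypothesis (ETH) implies that 3-colorability of $m$-vertex graphs cannot be decided in time $2^{o(m)}$ (Impagliazzo, Paturi, & Zane, 2001).

**Theorem 4 (A quasi-polynomial constraint)** *There is a positive range restricted constraint $C$, over a support as in Theorem 3, such that CONS($C$) is solvable in time $n^{O(\log n)}$ and, under ETH, not in time $n^{o(\log n)}$.*

*Proof:* Take a bounded machine that counts in binary on its $w$ cells and then accepts, after $t(w)$ steps with $2^w\le t(w)\le2^{O(w)}$. Apply Property 5 and Theorem 3.

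On an input of size $n$, the pictures given by Property 4 have at most $n$ cells, and hence width $w\le\log_2 n$. The associated CSPs have domains of size at most $n$. Dynamic programming over the rows solves them in time $n^{O(w)}$, which proves the upper bound.

For the lower bound, take a graph with $m\ge2$ vertices and let $k=\lceil\sqrt m\,\rceil$. Split the vertices into $k$ groups of size at most $k$. Then 3-colorability is a CSP with $k$ variables, whose values are the at most $3^k$ proper colorings of each group. By Property 3, move it to the picture of width $k$ and height $t(k)+2$. Theorem 3 then produces, in time $2^{O(k)}$, an equivalent instance of CONS($C$). An algorithm running in time $n^{o(\log n)}$ would decide it in time $2^{o(k^2)}=2^{o(m)}$. □

Delayed diagonalization gives intermediate problems under the weakest possible assumption.

**Theorem 5 (No dichotomy)** *Assume P ≠ NP, and consider single positive range restricted constraints $C$ over supports as in Theorem 3.*

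1. *For any decidable problems $A_1,\dots,A_r$ outside P, $r\ge1$, there is a $C$ such that CONS($C$) is not in P and no $A_j$ is polynomial-time Turing reducible to it.*
2. *Some problem CONS($C$) is NP-intermediate, and these problems fall into infinitely many polynomial-time Turing degrees.*
3. *It is undecidable, given $C$ and its support, whether CONS($C$) is in P.*

*Proof:* For $L\subseteq\{2,3,\dots\}$, let GRID$_L$ be the set of solvable CSPs on grids whose width is in $L$. If $L$ is finite, this problem is in P by dynamic programming. If $L$ is cofinite, it is NP-complete by Property 3.

Call $L$ *admissible* if $w\in L$ is decidable in time polynomial in $w$ and space $O(w)$. By tape compression, such an $L$ is accepted by a bounded machine in polynomial time. Let $\mathcal T$ be its tile set.

The problem GRID($\mathcal T$) reduces to GRID$_L$ by checking the picture and discarding it. Conversely, given a CSP on a grid of width $w\in L$, we add polynomially many dummy rows and supply the picture of Property 5. By Theorem 3, every admissible $L$ thus yields a constraint $C_L$ such that CONS($C_L$) is polynomial-time Turing equivalent to GRID$_L$.

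*Part 1.* We construct an admissible $L$ meeting the following requirements, in which all machines have polynomial clocks.

- $R_{2i}$: the $i$th machine does not decide GRID$_L$.
- $R_{2i+1}$: for the $i$th pair of an oracle machine and an index $j$, this machine with oracle GRID$_L$ does not decide $A_j$.

Let $S$ be a fixed Turing machine that receives $k$ and has the characteristic sequence of $L$ on a read-only tape, starting at position $0$. It tries all inputs in order, solving instances of GRID$_L$ and of the $A_j$ by brute force. It halts when it finds an input on which the machine of $R_k$ errs. In $w$ steps, $S$ reads no position beyond $w$.

Start with $k=0$. For $w=2,3,\dots$, put $w$ into $L$ if and only if $k$ is even. Then run $S$ on $k$ for $w$ steps, and increase $k$ by one if it halts. This defines $L$. Running the process up to $w$ takes polynomial time and space $O(w)$, so $L$ is admissible.

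Suppose that $k$ is eventually constant. If it is even, then $L$ is cofinite and GRID$_L$ is not in P. If it is odd, then $L$ is finite and GRID$_L$ is in P, so no $A_j$ reduces to it. In both cases the machine of $R_k$ errs on some input. Then $S$ halts, and $k$ is increased once $w$ is large enough, a contradiction. All requirements are therefore met, and we take $C=C_L$.

*Part 2.* Apply part 1 to SAT, and recall that CONS($C$) is in NP. Then apply part 1 repeatedly, each time adding the new consistency problem to the list.

*Part 3.* Given a Turing machine, let $L$ be the set of $w\ge2$ such that it does not halt on the empty input within $w$ steps. This set is admissible, and $C_L$ is computable from the machine. If the machine halts, then $L$ is finite and CONS($C_L$) is in P. Otherwise $L$ is cofinite and CONS($C_L$) is NP-hard. □

## 6. Related Works

The closest work is that of Baget and Mugnier (2002), from which the problems are taken. In database terms, irredundant forms are cores, and range restricted constraints are full tuple-generating dependencies. Fagin, Kolaitis, and Popa (2005) used the fact that the core of a model of such dependencies is again a model, and proved that identifying the core is DP-complete. Our pieces correspond to their blocks. Pichler, Polleres, Skritek, and Woltran (2013) study whether an RDF graph can be reduced in the presence of rules and constraints. Barceló, Dalmau, Feier, Lutz, and Pieris (2020) characterize tractable query evaluation under guarded dependencies by treewidth. In their setting, satisfaction of integrity constraints is a promise, whereas here it is the question.

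The counting argument in Theorem 1 is the usual census technique (Hemachandra, 1989). Theorem 2 relies on the theory of homomorphism problems with a restricted left-hand side. Its algorithm is the pebble game test used by Dalmau, Kolaitis, and Vardi (2002). Its hardness argument follows Grohe, Schwentick, and Segoufin (2001) and Grohe (2007); see also Chen and Müller (2013). What we add is the notion of a critical piece, and the observation in Property 2 that a CSP can be inserted into a witness without changing its closure, up to equivalence.

The diagonalization in Theorem 5 is that of Ladner (1975). Bodirsky and Grohe (2008) and Chen, Thurley, and Weyer (2008) applied his method to classes of left-hand sides. There the class is specified by an algorithm. Here it has to arise from one fixed universal Horn sentence, whose models are closed under induced substructures, and Property 4 is what makes this possible. Saturating ill-formed components, as in (6), is a familiar device, used for chase termination by Krötzsch, Marx, and Rudolph (2019) and by Bourgaux, Carral, Krötzsch, Rudolph, and Thomazo (2021). We do not know of an earlier use of redundancy to discard incomplete grids.

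## 7. Conclusion

We have measured the cost of evaluating range restricted constraints on the irredundant form of a graph.

- With the constraints in the input, range restriction lowers consistency and deduction from $\Pi_2^P$ exactly to $\Theta_2^P$. The same holds for disconnected constraints.
- With the support and the constraints fixed, finite critical width is the only source of tractability, unless FPT = W[1].
- If P ≠ NP, tractability is undecidable and the intractable cases occupy infinitely many degrees, already for one constraint over a support without individual markers.

Theorems 1 and 2 allow individual markers. The construction of Section 5 uses their absence, since an individual node cannot be folded into $Z$. Whether a P/NP-complete dichotomy holds over supports with infinitely many individual markers remains open. So does the classification of fixed constraints whose obligations contain generic nodes.
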